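# THE OPTIMAL LINEAR RATE FOR SMOOTH STRONGLY CONVEX–CONCAVE GAMES AND STRONGLY PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the dimension-free oracle complexity of smooth strongly convex–strongly concave saddle point problems with general coupling. Let the players have condition numbers $\kappa_1,\kappa_2\ge2$, and let $\gamma>0$ be the normalized coupling constant. The worst-case number of gradient evaluations needed to reduce the distance to the solution by a factor $\varepsilon\le1/4$ has order
$$\big(\sqrt{\kappa_1}+\sqrt{\kappa_2}+\gamma+\sqrt\gamma\,(\kappa_1\kappa_2)^{1/4}\big)\log(1/\varepsilon).$$
The last term is absent from the lower bound of Zhang, Hong and Zhang, which is therefore not attainable in general. Our lower bound holds for randomized methods with any local oracle. It also shows that an extragradient method with accelerated inner steps is optimal for smooth strongly pseudomonotone equilibrium problems whose Lipschitz-type constant lies between the modulus and the smoothness constant.

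## 1. Introduction

Consider a nonempty closed convex set $C\subset\mathbb R^n$ and a bifunction $f:C\times C\to\mathbb R$ that vanishes on the diagonal. The associated equilibrium problem asks for
$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\forall y\in C.\tag{EP}$$
Extragradient methods for (EP) solve two strongly convex programs per iteration [16]. Their stepsize is governed by the constant $c$ in the Lipschitz-type condition of Mastroeni [11]. Anh [1] developed a logarithmic quadratic version for pseudomonotone problems on the orthant. That paper announces linear convergence, but its theorems give no rate and do not count the cost of the programs.

We ask for the best linear rate when this cost is counted. Suppose that $f$ is strongly pseudomonotone with modulus $\mu$ and that each $f(x,\cdot)$ is convex with $L$-Lipschitz gradient, where $\mu\le c\le L$. Halving the error takes about $c/\mu$ iterations, each costing about $\sqrt{L/c}$ gradient steps. The total is $\sqrt{cL}/\mu$. Since successive programs resemble each other, one may hope to share work between them and pay only $c/\mu+\sqrt{L/\mu}$.

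For zero-sum games this is a well-known gap. Let $\kappa_1,\kappa_2$ be the condition numbers of the players and $\gamma$ the normalized coupling constant (Definition 2.2). Zhang, Hong and Zhang [21], and also Ibrahim et al. [4], proved lower bounds of order
$$(\sqrt{\kappa_1}+\sqrt{\kappa_2}+\gamma)\log(1/\varepsilon).\tag{1.1}$$
This order is attained when the coupling is bilinear [5, 7, 17]. For general coupling, the method of Wang and Li [19] needs, after rescaling and up to logarithmic factors,
$$\Gamma\log(1/\varepsilon),\qquad \Gamma:=\sqrt{\kappa_1}+\sqrt{\kappa_2}+\gamma+\sqrt\gamma\,(\kappa_1\kappa_2)^{1/4}.\tag{1.2}$$
For quadratic games they reach (1.1) up to a subpolynomial factor. Kovalev and Gasnikov [6] gave an optimal method for the class described by a single smoothness constant. Recent work obtains acceleration from access to a decomposition of the operator [9] and treats composite problems with nonlinear coupling [14, 15].

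In this paper we prove that (1.2) is the true worst-case complexity over all dimensions, whenever $\kappa_1,\kappa_2\ge2$, $\gamma>0$ and $\varepsilon\le1/4$. The main result is the lower bound, Theorem 5.5. We know of no earlier lower bound containing the last term of $\Gamma$. For $\kappa_1=\kappa_2=\gamma^2$, this term raises the complexity from $\gamma$ to $\gamma^{3/2}$. Thus general games are polynomially harder than quadratic ones, in contrast with smooth convex minimization. For (EP) it follows that $\sqrt{cL}/\mu$ cannot be improved.

Section 2 collects definitions and two lemmas. Section 3 gives an extragradient algorithm for (EP), with Euclidean regularization. Section 4 uses it to attain (1.2) without extra logarithmic factors. Section 5 proves the lower bound, and Section 6 applies it to equilibrium problems and to games without strong convexity.

## 2. Preliminaries

Norms are Euclidean, and $P_C$ is the projection onto $C$.

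**Definition 2.1.** The bifunction $f$ is called

(i) *$\mu$-strongly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\mu\|x-y\|^2$;

(ii) *of Lipschitz type with constant $c$* if
$$f(x,y)+f(y,z)\ge f(x,z)-c\|x-y\|^2-c\|y-z\|^2\quad\forall x,y,z\in C;\tag{2.1}$$

(iii) *$L$-smooth* if every $f(x,\cdot)$ is convex with $L$-Lipschitz gradient on $C$.

**Definition 2.2.** The class $\mathcal S(\kappa_1,\kappa_2,\gamma)$ consists of the $C^1$ functions $S(u,v)$ on a product of two Euclidean spaces such that

(i) $S(\cdot,v)$ is $1$-strongly convex with $\kappa_1$-Lipschitz gradient;

(ii) $-S(u,\cdot)$ is $1$-strongly convex with $\kappa_2$-Lipschitz gradient;

(iii) $\nabla_uS(u,\cdot)$ and $\nabla_vS(\cdot,v)$ are $\gamma$-Lipschitz.

A game with moduli $\mu_1,\mu_2$ and smoothness constants $L_1,L_2,L_{12}$ takes this form after rescaling. Then $\kappa_i=L_i/\mu_i$ and $\gamma=L_{12}/\sqrt{\mu_1\mu_2}$, and distances are measured in the rescaled variables. For a function with Lipschitz gradient, membership in the class is equivalent to
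$$I\preceq\nabla^2_{uu}S\preceq\kappa_1I,\qquad I\preceq-\nabla^2_{vv}S\preceq\kappa_2I,\qquad\|\nabla^2_{uv}S\|\le\gamma\quad\text{a.e.}\tag{2.2}$$
On a product $C=U\times V$ of nonempty closed convex sets, $S$ has a unique saddle point $x^*=(u^*,v^*)$.

**Lemma 2.3.** *Let $S\in\mathcal S(\kappa_1,\kappa_2,\gamma)$. For $x=(u,v)$ and $y=(u',v')$ put*
$$f(x,y)=S(u',v)-S(u,v')-\tfrac12\|y-x\|^2.\tag{2.3}$$
*Then $x^*$ solves* (EP). *The bifunction $f$ is concave in $x$, $1$-strongly pseudomonotone, $(\max\{\kappa_1,\kappa_2\}-1)$-smooth, and of Lipschitz type with constant $(\gamma+1)/2$.*

*Proof.* All assertions except the last follow from Definition 2.2(i), (ii) and the identity $f(x,y)+f(y,x)=-\|x-y\|^2$. For $z=(u'',v'')$, the quantity $f(x,y)+f(y,z)-f(x,z)$ equals
$$\begin{aligned}&[S(u',v)-S(u'',v)+S(u'',v')-S(u',v')]\\&\quad+[S(u',v')-S(u,v')+S(u,v'')-S(u',v'')]+\langle x-y,y-z\rangle.\end{aligned}$$
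The brackets are at least $-\gamma\|u'-u''\|\|v-v'\|$ and $-\gamma\|u-u'\|\|v'-v''\|$. Hence the sum is at least $-(\gamma+1)\|x-y\|\|y-z\|$. ∎

The next lemma is a form of Nesterov's method [13, 18]. As in gradient sliding [8], its error appears in a form that telescopes.

**Lemma 2.4.** *Let $\varphi$ be convex with $L$-Lipschitz gradient on $C$, where $L>0$, and let $w\in C$ and $r>0$. With $m=\lceil2\sqrt{L/r}\,\rceil$ gradient evaluations and projections one can compute a pair $\mathcal A(\varphi,w,r)=(\bar y,y^+)\in C\times C$ such that*
$$\varphi(\bar y)-\varphi(y)+\tfrac r2\|\bar y-w\|^2\le r\big(\|y-w\|^2-\|y-y^+\|^2\big)\quad\forall y\in C.\tag{2.4}$$

*Proof.* Put $a_i=2i/(rm(m+1))$ and $A_i=a_1+\dots+a_i$, with $A_0=0$. Then $La_i^2\le A_i$ and $A_m=1/r$. Let $\rho=\frac r2\|\cdot-w\|^2$, $\psi_0=\frac12\|\cdot-w\|^2$ and $y_0=z_0=w$. Define
$$p_i=\frac{A_{i-1}y_{i-1}+a_iz_{i-1}}{A_i},\qquad\psi_i=\psi_{i-1}+a_i(\ell_i+\rho),$$
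$$z_i=\operatorname*{argmin}_C\psi_i,\qquad y_i=\frac{A_{i-1}y_{i-1}+a_iz_i}{A_i},$$
where $\ell_i$ is the linearization of $\varphi$ at $p_i$. We have $\psi_i(z_i)\ge A_i(\varphi+\rho)(y_i)$ by induction, because
$$\begin{aligned}\psi_i(z_i)&\ge A_{i-1}(\varphi+\rho)(y_{i-1})+\tfrac12\|z_i-z_{i-1}\|^2+a_i(\ell_i+\rho)(z_i)\\&\ge A_i\big[(\ell_i+\rho)(y_i)+\tfrac L2\|y_i-p_i\|^2\big]\ge A_i(\varphi+\rho)(y_i).\end{aligned}$$
Since $\psi_m$ is $2$-strongly convex,
$$\psi_m(z_m)+\|y-z_m\|^2\le\psi_m(y)\le\|y-w\|^2+\varphi(y)/r.$$
Take $(\bar y,y^+)=(y_m,z_m)$. ∎

For lower bounds we allow more general methods. An oracle is *local* if two functions that agree near the query point produce the same answer. Values, gradients and higher derivatives are all local. A *local method* knows $C$ and the constants of the class. It chooses its queries and its output by arbitrary measurable rules, possibly randomized.

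## 3. An extragradient algorithm

We replace each program of the extragradient method by the procedure $\mathcal A$.

**Algorithm 3.1.**

*Step 0.* Pick $x^0\in C$ and put $k:=0$.

*Step 1.* Let $y^k$ be the first component of $\mathcal A(f(x^k,\cdot),x^k,8c)$.

*Step 2.* Compute $(z^k,x^{k+1}):=\mathcal A(f(y^k,\cdot),x^k,20c)$.

*Step 3.* Replace $k$ by $k+1$ and repeat from Step 1.

An iteration uses $O(1+\sqrt{L/c})$ gradient evaluations and projections.

**Lemma 3.2.** *If $f$ is $L$-smooth and satisfies* (2.1), *then for all $p\in C$,*
$$-f(y^k,p)+c\|y^k-x^k\|^2\le20c\big(\|p-x^k\|^2-\|p-x^{k+1}\|^2\big).\tag{3.1}$$

*Proof.* Write $x,y,z$ for $x^k,y^k,z^k$. Inequality (2.4) for Step 1, tested at $z$, gives
$$f(x,y)-f(x,z)\le8c\|z-x\|^2-4c\|y-x\|^2.$$
By (2.1) and $\|y-z\|^2\le2\|y-x\|^2+2\|z-x\|^2$, we obtain
$$-f(y,z)\le10c\|z-x\|^2-c\|y-x\|^2.$$
Inequality (2.4) for Step 2, tested at $p$, reads
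$$f(y,z)-f(y,p)+10c\|z-x\|^2\le20c\big(\|p-x\|^2-\|p-x^{k+1}\|^2\big).$$
Add the last two inequalities. ∎

**Theorem 3.3.** *Let $0<\mu\le c\le L$. Suppose that $f$ has the three properties of Definition 2.1 and that $x^*$ solves* (EP). *Then*
$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac\mu{40c}\Big)\|x^k-x^*\|^2.$$
*For $0<\varepsilon\le1/4$, the distance to $x^*$ is reduced by the factor $\varepsilon$ after $O\big(\mu^{-1}\sqrt{cL}\,\log(1/\varepsilon)\big)$ gradient evaluations and projections.*

*Proof.* For $p=x^*$, the left side of (3.1) is at least $\mu\|y^k-x^*\|^2+\mu\|y^k-x^k\|^2\ge\frac\mu2\|x^k-x^*\|^2$. ∎

## 4. An algorithm for unequal condition numbers

Theorem 3.3 gives (1.2) when $\kappa_1=\kappa_2$. In general we combine Algorithm 3.1 with an accelerated proximal scheme in the spirit of [12]. The scheme is applied to a partial conjugate of $S$, an idea due to Kovalev and Gasnikov [6] and also used in [15].

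By exchanging the players we may assume $\nu:=\kappa_1/\kappa_2\le1$. In this section we replace $S(u,v)$ by $S(u,\sqrt\nu\,v)$ and rescale $V$ accordingly. The new function is $\nu$-strongly concave in $v$, both its diagonal smoothness constants equal $\kappa_1$, and its coupling constant is $\gamma\sqrt\nu$. The original norm becomes $\|(u,v)\|_\nu^2=\|u\|^2+\nu\|v\|^2$.

Subscripts $1,2$ denote the two blocks of a vector. For $w=(w_1,w_2)$, let $f_w$ be the bifunction (2.3) of the game
$$S(u,v)-\tfrac12\|v-w_2\|^2\ \in\ \mathcal S(\kappa_1,\kappa_1+1,\gamma\sqrt\nu).$$
Put $c=1+\gamma\sqrt\nu$, $J=\lceil1000c\rceil$, $\eta=20c/J\le1/50$, $b_k=k/4$ and $B_k=k(k+1)/8$.

**Algorithm 4.1.**

*Step 0.* Pick $w^0=\zeta^0\in C$ and put $k:=1$.

*Step 1.* Put $w:=(B_{k-1}w^{k-1}+b_k\zeta^{k-1})/B_k$. Run $J$ iterations of Algorithm 3.1 on $f_w$ from $x^0=P_C(w)$. Let $\bar x=(\bar u,\bar v)$ be the mean of $y^0,\dots,y^{J-1}$.

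*Step 2.* Put $d:=w-\bar x$, $g:=d-2\eta(x^J-x^0)$, $\hat g:=(d_1,g_2)$ and
$$w^k:=(w_1-g_1,\bar v),\qquad\zeta^k:=\zeta^{k-1}-b_k\hat g.$$

*Step 3.* If $k=\lceil6/\sqrt\nu\,\rceil$, return $P_C(w^k)$. Otherwise replace $k$ by $k+1$ and repeat from Step 1.

The analysis uses the function
$$F(s,v)=\sup_{u\in U}\big\{\tfrac12\|u-s\|^2-S(u,v)\big\},\qquad v\in V.$$
Strong convexity gives $F(x^*)=-S(x^*)$. Taking $u=u^*$ in the supremum gives
$$F(z)-F(x^*)\ge\tfrac12\|z-x^*\|_\nu^2.\tag{4.1}$$

**Lemma 4.2.** *At every iteration, $F(w^k)$ is finite, and for all $z=(s,v)$ with $v\in V$,*
$$F(z)\ge F(w^k)+\langle\hat g,z-w\rangle+\tfrac14\|\hat g\|^2.$$

*Proof.* Summing (3.1) and using the concavity of $f_w(\cdot,p)$, we get
$$-f_w(\bar x,p)\le\eta\big(\|p-x^0\|^2-\|p-x^J\|^2\big)\quad\forall p\in C.\tag{4.2}$$
Let $x^\circ$ solve (EP) for $f_w$, and put $R=\|w-x^\circ\|\ge\|x^0-x^\circ\|$. For $p=x^\circ$ the left side of (4.2) is at least $\|\bar x-x^\circ\|^2$. Hence $\|x^J-x^\circ\|\le R$ and $\|\bar x-x^\circ\|\le R/7$. It follows that $\|d\|\ge6R/7$ and
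$$\|d-g\|\le4\eta R\le\|d\|/10.\tag{4.3}$$

Put $T(u,v)=S(u,v)-\frac12\|u-w_1\|^2$. For $p=(u,v)\in C$ we have
$$-f_w(\bar x,p)=T(\bar u,v)-T(u,\bar v)+\langle d,p-\bar x\rangle.$$
Expand the right side of (4.2) about $\bar x$ and use $\|\bar x-x^0\|\le\|d\|$. This gives
$$T(\bar u,v)-T(u,\bar v)+\langle g,p-\bar x\rangle\le\eta\|d\|^2.\tag{4.4}$$
On the other hand,
$$F(s,v)=\tfrac12\|s-w_1\|^2+\sup_{u\in U}\{-\langle u-w_1,s-w_1\rangle-T(u,v)\}.$$
The choice $u=\bar u$ gives $F(s,v)\ge\langle d_1,s-w_1\rangle-T(\bar u,v)$. The same formula at $w^k$, together with (4.4), gives
$$F(w^k)\le\tfrac12\|g\|^2-\langle g,d\rangle+\eta\|d\|^2-T(\bar u,v)-\langle g_2,v-w_2\rangle.$$
Therefore
$$F(z)-F(w^k)-\langle\hat g,z-w\rangle\ge(\tfrac12-\eta)\|d\|^2-\tfrac12\|d-g\|^2.$$
By (4.3), the right side is at least $0.47\|d\|^2$, while $\|\hat g\|\le1.1\|d\|$. ∎

**Theorem 4.3.** *Let $S\in\mathcal S(\kappa_1,\kappa_2,\gamma)$, $C=U\times V$ and $0<\varepsilon\le1/4$. Repeated application of Algorithm 4.1 reduces the distance to $x^*$ by the factor $\varepsilon$ with $O(\Gamma\log(1/\varepsilon))$ gradient evaluations and projections.*

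*Proof.* Apply Lemma 4.2 at $z=x^*$ with weight $b_k$ and, if $k>1$, at $z=w^{k-1}$ with weight $B_{k-1}$. Since $b_k^2/2\le B_k/4$, the quantity
$$B_k\big(F(w^k)-F(x^*)\big)+\tfrac12\|\zeta^k-x^*\|^2$$
is nonincreasing, its first term being read as zero for $k=0$. By (4.1),
$$\|w^k-x^*\|_\nu^2\le\|w^0-x^*\|_\nu^2/(\nu B_k).$$
At termination $\nu B_k\ge4$. The projection onto $U\times V$ is nonexpansive in $\|\cdot\|_\nu$, so one run halves the distance. Its cost has order
$$\nu^{-1/2}\big(c+\sqrt{c\kappa_1}\big)\le\nu^{-1/2}+\gamma+\sqrt{\kappa_2}+\sqrt\gamma\,(\kappa_1\kappa_2)^{1/4}\le2\Gamma.\qquad∎$$

## 5. A matching lower bound

Classical lower bounds use a chain of variables in which each query uncovers one new link [13]. In the bilinear chain $\sum_i(u_iv_{i+1}-u_{i+1}v_i)$ the solution decays slowly, but each link is crossed in one query. As in [2, 10], we insert $m-1$ auxiliary variables into every link.

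The difficulty is that the coupling still reveals the next pair directly. We must remove this shortcut while preserving convexity–concavity. The following lemma does so at a loss of curvature that involves only differences of neighbouring variables, which the inserted variables can repair. Nonlinearity is essential here: a quadratic function with property (ii) does not couple the two pairs at all.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. We call a function *regular* if it is positively homogeneous of degree two, has Lipschitz gradient, and is smooth outside finitely many hyperplanes. The letter $K$ denotes absolute constants.

**Lemma 5.1.** *There are a regular function $\Phi(a,b,a',b')$ on $\mathbb R^4$ and a constant $M_0>0$ with the following properties, where $p=a-a'$ and $r=b-b'$.*

(i) *Wherever $\Phi$ is smooth, its second derivative in the direction $(d,0,d',0)$ is at least $-K(d-d')^2$. In the direction $(0,d,0,d')$ it is at most $K(d-d')^2$.*

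(ii) *$\partial_{a'}\Phi(a,b,0,0)=\partial_{b'}\Phi(a,b,0,0)=0$ for all $a,b$.*

(iii) *If $0<p<a'$, $0<r<b'$ and $p\le r$, then $\nabla\Phi$ equals the gradient of*
$$ab'-a'b-pr-M_0(p^2-r^2).$$

*Proof.* We start from a variant of Peano's example of unequal mixed derivatives,
$$\phi(p,r)=pr\big(1-2\chi(p/r)\big),\qquad\phi(p,0)=0.$$
It equals $-pr$ for $|p|\le|r|$ and $pr$ for $|p|\ge2|r|$, and it is smooth away from the origin. Put
$$A(p,r,a')=(r+\phi_p)\,a'\chi(4a'/p),\qquad B(p,r,b')=(\phi_r-p)\,b'\chi(4b'/r),$$
with $A=0$ for $p=0$ and $B=0$ for $r=0$.

The function $A$ vanishes unless $|r|\le|p|$ and $|a'|\le|p|/2$. It is therefore smooth on $\mathbb R^3\setminus\{0\}$. Likewise $B$ vanishes unless $|p|\le2|r|$ and $|b'|\le|r|/2$, so it is smooth on $\mathbb R^3\setminus\{0\}$. Being homogeneous of degree two, $\phi$, $A$ and $B$ have Lipschitz gradients.

With the convex function
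$$\psi(p,a')=\tfrac12(p-a')_+^2+\tfrac12(-2p-a')_+^2,$$
define
$$\Phi=ab'-a'b+\phi+A+B+M_0\big[\psi(p,a')-p^2\big]-M_0\big[\psi(r,b')-r^2\big].$$
This function is regular.

To prove (i), consider the direction $(d,0,d',0)$ and put $\delta=d-d'$. The bilinear term contributes nothing. The terms $\phi$ and $B$ depend on $(a,a')$ only through $p$, so they contribute at least $-K\delta^2$. The term $A$ contributes only where $|a'|\le|p|/2$, and there at least $-K_0(\delta^2+d'^2)$ for an absolute constant $K_0$.

On that set, if $p\ne0$, one of $p-a'$ and $-2p-a'$ is positive. Hence the second derivative of $\psi$ there is at least
$$\min\{(\delta-d')^2,(2\delta+d')^2\}\ge\tfrac12d'^2-4\delta^2.$$
Elsewhere it is nonnegative. With $M_0=2K_0$, the remaining loss is a constant multiple of $\delta^2$. The direction $(0,d,0,d')$ is treated in the same way, with $A$ and $B$ exchanged and the signs reversed.

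For (ii) we may assume $p,r\ne0$, by continuity. Differentiate with respect to $a'$ at $a'=b'=0$, keeping $a$ fixed. The term $\psi(p,a')$ gives $-2p_++(-2p)_+=-2p$, which cancels the derivative of $-p^2$. The other terms give $-r-\phi_p+(r+\phi_p)=0$. Similarly, the derivative with respect to $b'$ is $p-\phi_r+(\phi_r-p)=0$.

Near a point as in (iii), the terms $A$, $B$ and both terms $\psi$ vanish. At that point $\nabla\phi=\nabla(-pr)$. ∎

We now state what is needed for a lower bound against local methods. Write $w=(w_0,\dots,w_D)$, where $w_j=(u_j,v_j)\in\mathbb R^2$.

**Definition 5.2.** Let $m\ge1$ be an integer and $0<q<1$. An *$(m,q)$-chain* for $\mathcal S(\kappa_1,\kappa_2,\gamma)$ consists of a nonzero sequence $(\bar w_j)_{j\ge0}$ with $\bar w_{j+m}=q\bar w_j$ and, for every positive multiple $D$ of $m$, functions $G(w)$ and $E(w,t)$, $t>0$, with the following properties.

(a) $G$ is regular. $E$ is regular as a function of $(w,t)$, with exceptional hyperplanes that involve only $w$. The ratio $\|\nabla_wE(w,t)\|/t$ is bounded.

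(b) The functions $G+E(\cdot,t)$ satisfy all inequalities in (2.2) with a positive margin independent of $t$.

(c) There are constants $c_1,c_2$ such that, whenever $\|w_j\|<t$ for all $j\ge k$, the value of
$$\widetilde G(w,t):=G(w)+E(w,t)-\tfrac{c_1}2\|u\|^2+\tfrac{c_2}2\|v\|^2$$
is unchanged on replacing $w_{k+1},\dots,w_D$ by zero.

(d) At $\bar w=(\bar w_0,\dots,\bar w_D)$ we have $\nabla_{w_j}G=0$ for $0<j<D$, and $\nabla_{w_D}G\to0$ as $D\to\infty$.

The next lemma follows the random rotation technique of [2, 20].

**Lemma 5.3.** *Suppose that an $(m,q)$-chain exists and that $\varepsilon<q^{\lceil N/m\rceil}$. For all large $n$ there is a random $S\in\mathcal S(\kappa_1,\kappa_2,\gamma)$ on $\mathbb R^n\times\mathbb R^n$, with unconstrained saddle point of norm $\|x^*\|=1$, such that every local method making $N$ queries returns, with probability at least $0.9$, a point at distance greater than $\varepsilon$ from $x^*$.*

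*Proof.* We choose $D>N$ large, then $\tau>0$ small, then $n$ large. Let $W$ be a uniformly random $n\times(D+1)$ matrix with orthonormal columns $e_0,\dots,e_D$. For $x=(u,v)\in\mathbb R^n\times\mathbb R^n$ put
$$w_j(x)=(\langle e_j,u\rangle,\langle e_j,v\rangle),\qquad t(x)=\tau\sqrt{1+\|x\|^2}.$$
With $\ell=\nabla_{w_0}G(\bar w)$, define
$$S(x)=\widetilde G(w(x),t(x))+\tfrac{c_1}2\|u\|^2-\tfrac{c_2}2\|v\|^2-\langle\ell,w_0(x)\rangle.$$

*Membership in the class.* Properties (b) and (c), with $k=0$, give $1<c_i<\kappa_i$. So the Hessian of $S$ computed with $t$ frozen satisfies (2.2) with a positive margin. The remaining terms of the Hessian contain either a bounded second derivative of $E$ and a factor $\nabla t$, or the product $\partial_tE\,\nabla^2t$. We have
$$\|\nabla t\|\le\tau,\qquad\|\nabla^2t\|\le\frac{\tau}{\sqrt{1+\|x\|^2}},\qquad|\partial_tE|=O(\|w\|+t).$$
These terms are thus $O(\tau)$, uniformly in $x$ and $n$. Hence $S$ belongs to the class for small $\tau$.

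*Location of the solution.* Let $\bar x=\sum_{j\le D}(\bar u_je_j,\bar v_je_j)$. The operator $(\nabla_uS,-\nabla_vS)$ is $1$-strongly monotone, so (a) and (d) give
$$\|x^*-\bar x\|\le\|\nabla S(\bar x)\|\le\|\nabla_{w_D}G(\bar w)\|+O(\tau).\tag{5.1}$$

*Information gained by the method.* Let $S_k$ be obtained from $S$ by setting the arguments $w_{k+1},\dots,w_D$ of $\widetilde G$ to zero. It depends on $W$ only through $e_0,\dots,e_k$. Consider a simulated run in which the query $x^k$, $0\le k<N$, is answered using $S_k$. Let $x^N$ be the output. On histories inconsistent with the class, let the method choose the point $0$.

Then $x^k$ depends only on the random seed and $e_0,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k$. Markov's inequality yields
$$\Pr\{\|w_j(x^k)\|\ge t(x^k)\}\le\frac1{\tau^2(n-k)}.$$
For large $n$, with probability at least $0.9$,
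$$\|w_j(x^k)\|<t(x^k)\qquad(0\le k\le N,\ k\le j\le D).\tag{5.2}$$
On this event (c) shows that $S=S_k$ near $x^k$. The simulated run is then the real one.

*Error of the output.* Suppose that (5.2) holds and $\|x^N-x^*\|\le\varepsilon\|x^*\|$. Then
$$\Big(\sum_{j=N}^D\|\bar w_j\|^2\Big)^{1/2}\le\varepsilon\|x^*\|+\|x^*-\bar x\|+\tau\sqrt{(D+1)(1+4\|x^*\|^2)}.$$
Let $\sigma^2=\sum_{j\ge0}\|\bar w_j\|^2$. As $D\to\infty$, the left side tends to a limit of at least $q^{\lceil N/m\rceil}\sigma$. By (5.1), the right side is arbitrarily close to $\varepsilon\sigma$ when $D$ is large and then $\tau$ is small. This is a contradiction.

Finally, $\rho=\|x^*\|$ does not depend on $W$, by rotational invariance. Replacing $S(x)$ by $\rho^{-2}S(\rho x)$ gives $\|x^*\|=1$. ∎

**Lemma 5.4.** *There is an absolute constant $K_1$ with the following property. If $\kappa_1\le\kappa_2$ and*
$$64K_1\sqrt{\kappa_2/\kappa_1}\le\gamma\le\sqrt{\kappa_1\kappa_2},\tag{5.3}$$
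*then there is an $(m,q)$-chain with $q\ge5/8$ and*
$$\frac m{\log(1/q)}\ge\frac{\sqrt\gamma\,(\kappa_1\kappa_2)^{1/4}}{24K_1}.$$

*Proof.* We first work with an arbitrary integer $m\ge1$ and numbers $0<\mu_2\le\mu_1\le1/8$, and rescale at the end.

*The function $G$.* Put $\lambda_j=1$ if $m$ divides $j$, and $\lambda_j=\sqrt m$ otherwise. For an absolute constant $M\ge\max\{1,2M_0\}$, to be fixed below, let
$$\begin{aligned}G(w)={}&\frac12\sum_{j=0}^D(\alpha_ju_j^2-\beta_jv_j^2)\\&+\frac{Mm}2\sum_{j=0}^{D-1}\big[(\lambda_ju_j-\lambda_{j+1}u_{j+1})^2-(\lambda_jv_j-\lambda_{j+1}v_{j+1})^2\big]\\&+\sum_{i=0}^{D/m-1}\Phi(w_{im},w_{im+m}).\end{aligned}\tag{5.4}$$
We prescribe $\bar w$ and choose $\alpha_j,\beta_j$ so that (d) holds. Put
$$h=3\sqrt{\mu_1\mu_2}\le\tfrac38,\qquad q=1-h,\qquad\theta_k(s)=1-hs-\frac{\mu_k}Ms(1-s)\quad(k=1,2).$$
Then $\frac12\le\theta_k\le1$ on $[0,1]$, and $\theta_k(1)=q$. For $j=im+l$ with $0\le l\le m$, define
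$$\lambda_j\bar u_j=\sqrt{\mu_2}\,q^i\theta_1(l/m),\qquad\lambda_j\bar v_j=\sqrt{\mu_1}\,q^i\theta_2(l/m).$$
For $0<l<m$, the second difference of $\theta_k(l/m)$ is $2\mu_k/(Mm^2)$. Hence $\nabla_{w_j}G(\bar w)=0$ if
$$\alpha_j=2\mu_1/\theta_1(l/m),\qquad\beta_j=2\mu_2/\theta_2(l/m).$$

Now let $j=im$ with $0<j<D$, and put $\omega=(1-1/m)(1+1/q)<3$. The second sum in (5.4) contributes to $\nabla_{w_j}G(\bar w)$ the vector
$$\big((\omega\mu_1-Mh^2/q)\,\bar u_j,\ \ -(\omega\mu_2-Mh^2/q)\,\bar v_j\big).$$
Lemma 5.1(iii) applies to every term of the third sum, because $h<q$ and $\mu_2\le\mu_1$. That sum therefore contributes
$$\big(-2h\bar v_j+2M_0h^2\bar u_j/q,\ \ 2h\bar u_j/q-2M_0h^2\bar v_j/q\big).$$
Here $h\bar v_j=3\mu_1\bar u_j$ and $h\bar u_j=3\mu_2\bar v_j$. So the gradient vanishes if, at all multiples of $m$, we take
$$\alpha_j=(6-\omega)\mu_1+(M-2M_0)h^2/q,\qquad\beta_j=(6/q-\omega)\mu_2+(M-2M_0)h^2/q.$$
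For every $j$ we now have $2\mu_1\le\alpha_j\le3M$ and $2\mu_2\le\beta_j\le3M$. Also $\nabla_{w_D}G(\bar w)=O(q^{D/m})$. This proves (d).

*The function $E$.* Split $G$ into terms $R$ of four kinds, and attach to each a group $\xi_R$ of variables.

| Kind | Term $R$ | Group $\xi_R$ |
|---|---|---|
| 1 | one square from the first sum | $u_j$, or $v_j$ |
| 2 | one square from the second sum | $(u_j,u_{j+1})$, or $(v_j,v_{j+1})$ |
| 3 | $\Phi(w_{im},0)$ | $w_{im}$ |
| 4 | $\Phi(w_{im},w_{im+m})-\Phi(w_{im},0)$ | $w_{im+m}$ |

Each variable occurs in a bounded number of terms. Each term satisfies
$$|R|\le K_R\|\xi_R\|^2,\qquad\|\nabla R\|\le K_R\|\xi_R\|,\qquad\|\nabla^2R\|\le K_R\ \text{ a.e.},\tag{5.5}$$
with $K_R=KMm^2$ for kinds 1 and 2, and $K_R=K$ for kinds 3 and 4. For kind 4, this follows from Lemma 5.1(ii) and the Lipschitz continuity of $\nabla\Phi$. Here and below, $K$ does not depend on $M$.

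Define $H$ by $H(0)=H'(0)=0$ and $H''(s)=\chi(s/4)$. For $\Lambda>0$ put
$$E(w,t)=-\sum_R\chi\Big(\frac{\|\xi_R\|}{2t}\Big)R(w)+\Lambda t^2\sum_{j=0}^D\big[H(u_j/t)-H(v_j/t)\big].$$
A cutoff term vanishes unless $\|\xi_R\|\le4t$. By (5.5) and the product rule, its second derivatives in $(w,t)$ are bounded by $KK_R$. The function $H(s)$ is affine on each of the rays $s\ge8$ and $s\le-8$. These facts give (a).

Suppose that $\|w_j\|<t$ for all $j\ge k$. Then every term $R$ involving one of $w_{k+1},\dots,w_D$ is cancelled by its cutoff term. Also $t^2H(u_j/t)=u_j^2/2$ and $t^2H(v_j/t)=v_j^2/2$ for $j\ge k$. Hence (c) holds with $c_1=c_2=\Lambda$.

*Curvature.* Fix a point of smoothness and a direction $d=(d_j)$ in the variable $u$. Put
$$\Delta=\sum_i(d_{im}-d_{im+m})^2,\qquad\Sigma=\sum_{j:\,|u_j|\le4t}d_j^2.$$
The second derivative of $G+E(\cdot,t)$ along $d$ has the following contributions.

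- The first sum in (5.4) gives at least $2\mu_1\|d\|^2$.
- The second sum gives at least $M\Delta$, by the Cauchy–Schwarz inequality on each block of $m$ links.
- The third sum gives at least $-K\Delta$, by Lemma 5.1(i).
- The cutoff terms of kinds 1–3 give at least $-KMm^2\Sigma$, since they involve only the variables in $\xi_R$.
- The cutoff terms of kind 4 give at least $-K(\Delta+\Sigma)$. Indeed, $|u_{im+m}|\le4t$ on their support, and $d_{im}^2\le2(d_{im}-d_{im+m})^2+2d_{im+m}^2$.
- The terms containing $H$ give at least $\Lambda\Sigma$.

Fix the absolute constant $M$ large enough, and then take $\Lambda$ to be a large absolute multiple of $m^2$. This gives $\nabla^2_{uu}(G+E)\succeq2\mu_1I$. The same argument gives $-\nabla^2_{vv}(G+E)\succeq2\mu_2I$.

Only terms of kinds 3 and 4, and their cutoffs, involve both players. So there is an absolute constant $K_1$ with
$$\|\nabla^2_{uu}(G+E)\|,\ \|\nabla^2_{vv}(G+E)\|\le K_1m^2,\qquad\|\nabla^2_{uv}(G+E)\|\le K_1.$$

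*Choice of parameters.* Take
$$m=\big\lceil(\kappa_1\kappa_2)^{1/4}\gamma^{-1/2}\big\rceil,\qquad\mu_i=2K_1m^2/\kappa_i.$$
By (5.3), $m\le2(\kappa_1\kappa_2)^{1/4}\gamma^{-1/2}$ and $\mu_2\le\mu_1\le1/8$. Pass to the variables $\sqrt{\mu_1}\,u$, $\sqrt{\mu_2}\,v$ and $\sqrt{\mu_2}\,t$. Properties (a), (c) and (d) persist, with $c_i=\Lambda/\mu_i$.

The diagonal curvatures now lie in $[2,\kappa_i/2]$. The mixed derivative has norm at most $\sqrt{\kappa_1\kappa_2}/(2m^2)\le\gamma/2$. This proves (b). Finally,
$$\log(1/q)\le2h=12K_1m^2/\sqrt{\kappa_1\kappa_2},$$
which gives the stated estimate. ∎

We can now prove the main result.

**Theorem 5.5.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa_1,\kappa_2\ge2$, $\gamma>0$, $0<\varepsilon\le1/4$ and*
$$N\le c_0\,\Gamma\log(1/\varepsilon).$$
*For all sufficiently large $n$ there is a random $S\in\mathcal S(\kappa_1,\kappa_2,\gamma)$ on $\mathbb R^n\times\mathbb R^n$, with $\|x^*\|=1$, such that every local method making $N$ queries returns, with probability at least $0.9$, a point at distance greater than $\varepsilon$ from $x^*$.*

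*Consequently the worst-case complexity of the class over all dimensions is $\Theta(\Gamma\log(1/\varepsilon))$, for deterministic and randomized methods alike.*

*Proof.* Assume $\kappa_1\le\kappa_2$. We first put the classical quadratic examples [13, 21] in the form of Definition 5.2, with $m=1$. Let
$$G=\tfrac58\sum_{j\le D}(u_j^2-v_j^2)+\sum_{j<D}R_j,$$
with one of the following two choices, where $q\in(0,1)$:
$$R_j=-\tfrac{\kappa_2}{32}(v_j-v_{j+1})^2,\qquad\bar w_j=(0,q^j),\qquad q+q^{-1}-2=20/\kappa_2;$$
$$R_j=\tfrac\gamma4(u_jv_{j+1}-u_{j+1}v_j),\qquad\bar w_j=(q^j,q^j),\qquad q^{-1}-q=5/\gamma.$$
Direct substitution gives (d). With $\xi_j=(w_j,w_{j+1})$ and a small $\eta>0$, put
$$E=-\sum_{j<D}\chi_jR_j,\qquad\chi_j=\chi\big((\|\xi_j\|/(2t))^\eta\big).$$
Then (a) and (c) hold, with $c_1=c_2=5/4$.

The first and second derivatives of $\chi_j$ in $\xi_j$ are $O(\eta/\|\xi_j\|)$ and $O(\eta/\|\xi_j\|^2)$. Thus the Hessian of $(1-\chi_j)R_j$ is
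$$(1-\chi_j)\nabla^2R_j+O(\eta\|\nabla^2R_j\|).$$
Up to errors that vanish with $\eta$, the curvature in $u$ equals $5/4$, that in $v$ lies in $[5/4,\,5/4+\kappa_2/4]$, and the mixed derivative has norm at most $\gamma/2$. So (b) holds for small $\eta$.

The two chains satisfy $\log(1/q)\le\sqrt{20/\kappa_2}$ and $\log(1/q)\le5/(2\gamma)$, respectively. Lemma 5.3 therefore proves the theorem with $\sqrt{\kappa_2}+\gamma$ in place of $\Gamma$.

If (5.3) fails, the last term of $\Gamma$ is at most $\gamma+8\sqrt{K_1\kappa_2}$, and we are done. If (5.3) holds, take the chain of Lemma 5.4. Whenever
$$N\le\frac{m\log(1/\varepsilon)}{2\log(1/q)},$$
we have $q^{\lceil N/m\rceil}\ge q\sqrt\varepsilon>\varepsilon$. Lemma 5.3 then gives the bound for the last term of $\Gamma$. Using the best of the three chains proves the first assertion. The second follows from it and Theorem 4.3. ∎

## 6. Applications

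We return to the question raised in the introduction.

**Corollary 6.1.** *Let $0<\mu\le c\le L$ and $0<\varepsilon\le1/4$. Consider solvable problems* (EP) *whose bifunction has the three properties of Definition 2.1. In the worst case over all dimensions, the number of local queries to $f$ needed to reduce the distance to the solution by the factor $\varepsilon$, with probability at least $1/2$, is*
$$\Theta\Big(\frac{\sqrt{cL}}\mu\log\frac1\varepsilon\Big).$$
*Algorithm 3.1 attains this order. The lower bound already holds for bifunctions of zero-sum games on the nonnegative orthant.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound, divide $f$ by $\mu$ so that $\mu=1$. Apply Theorem 5.5 with $\kappa_1=\kappa_2=L+1$ and $\gamma=2c-1\ge c$. Then $\Gamma\ge\sqrt{cL}$.

By Lemma 2.3, the bifunction (2.3) has the required properties. A local query to it can be answered by two local queries to $S$. Finally, translate the origin to $(2,\dots,2)$ and take this as the starting point. The saddle point is at distance $1$ from it, and so lies inside the orthant. ∎

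Letting $\mu\to0$ shows that pseudomonotonicity, smoothness and (2.1) alone admit no dimension-free linear rate. A uniform version of the linear convergence announced in [1] therefore needs a further hypothesis, whichever local method is used.

Our second application concerns games without strong convexity. On a product of unit balls, with smoothness $L$ and bilinear coupling of norm $\delta$, the duality gap can be reduced to $O(L/N^2+\delta/N)$ in $N$ steps [3]. This rate fails for general coupling.

**Corollary 6.2.** *Let $0<\delta\le L$ and $N\ge1$. In sufficiently high dimension there is a random convex–concave function on a product of unit balls, with diagonal smoothness constants $L$ and coupling constant $\delta$, such that every local method making $N$ queries has duality gap at least*
$$c'\sqrt{L\delta}\,/N$$
*with probability at least $0.9$. Here $c'>0$ is an absolute constant.*

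*Proof.* Put $\mu=\min\{c_0,\frac12\}\sqrt{L\delta}/N$. Theorem 5.5 applies with $\kappa_1=\kappa_2=L/\mu$, $\gamma=\delta/\mu$ and $\varepsilon=1/4$. The function $\mu S$ has the required constants, and its saddle point is feasible. With probability at least $0.9$, its gap at the output $x=(u,v)$ is at least
$$\mu\big(S(u,v^*)-S(u^*,v)\big)\ge\tfrac\mu2\|x-x^*\|^2\ge\mu/32.\qquad∎$$

For $L=N\delta$, the bilinear rate is $O(\delta/N)$, whereas Corollary 6.2 gives $\Omega(\delta/\sqrt N)$.
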